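# A Direct Proof that Elliptic Episodes Are Constructible from Serial Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katoh and Hirata showed that every *elliptic episode* is *constructible from serial episodes*: it embeds into every parallel-free episode that contains all of its serial episodes. We prove this theorem by one choice of two vertices, with no induction and no case analysis. We also give a one-formula embedding for every *parallel-free* episode, which yields a short proof of their later theorem that the constructible episodes are exactly the parallel-free ones.

## 1 Introduction

Episode mining, which goes back to Mannila *et al.* [4], looks for partially ordered patterns that occur in many windows of an event sequence. The occurrences of a totally ordered pattern, or *serial episode*, are easy to compute. It is therefore useful to know which other patterns can be detected from serial episodes alone.

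After the work of Katoh *et al.* [3] on diamond episodes, Katoh and Hirata [1] considered *elliptic episodes*. These consist of a source, a sink, and serial branches between them, no two of which share an event type. The main theorem of [1], its Theorem 1, states that every elliptic episode is constructible from serial episodes. The proof is an induction on the number of branches. At each step it merges two embeddings, distinguishing four cases according to whether their sources and their sinks coincide, with subcases for the order of those that differ. Later, the same authors [2] showed that an episode is constructible if and only if it is parallel-free.

In this paper, we first prove the theorem of [1] without merging any embeddings. We send the source to the *first* vertex with its label and the sink to the *last* vertex with its label, and every branch then fits between them. Next, we prove the characterization of [2], again without induction. Each vertex is sent to the latest of the earliest finishing points of the serial episodes that end at it. Both proofs use only the definitions.

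The theorems are due to Katoh and Hirata, and our contribution is the proofs. The exchange of a source for an earlier one, or of a sink for a later one, is already in the case analysis of [1]; our first proof makes it once for all branches. Taking earliest occurrences is the standard greedy rule for subsequence matching, and Tatti and Cule [6, Lemma 2] apply it to parallel-free episodes (there called *strict*) in a string. Taking a maximum over the chains that end at a vertex follows the usual proof of Mirsky's theorem [5]. We could not consult the proofs in [2, 3], so our step-by-step comparison is with [1] only.

## 2 Episodes as Labeled Partial Orders

Following [1], an *episode* is an acyclic transitive labeled digraph, or *ATL-digraph*. We write $u<v$ for an arc from $u$ to $v$. Thus an episode is a finite nonempty set of vertices with a strict partial order $<$, in which each vertex $v$ has an event type $l(v)$ as its label.

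An *embedding* of $D$ into $W$ is an injection $\varphi$ from the vertices of $D$ to those of $W$ that preserves labels and satisfies $\varphi(u)<\varphi(v)$ whenever $u<v$. Incomparable vertices may have comparable images. We write $D\sqsubseteq W$ if an embedding exists.

A *serial episode* is a totally ordered episode, and we identify it with the nonempty word formed by its labels. An *occurrence* of a word $a_1\cdots a_m$ in $D$ is a chain $v_1<\cdots<v_m$ with $l(v_i)=a_i$ for all $i$. This occurrence *ends at* $v_m$. We denote by $se(D)$ the set of nonempty words that occur in $D$, that is, the serial episodes embedded into $D$.

An episode is *parallel-free* if any two distinct vertices with the same label are comparable. In such an episode, every nonempty set of vertices with a common label is a finite chain, so it has a *first* and a *last* element.

## 3 Constructibility of Elliptic Episodes

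In this section, we recall two definitions from [1] and prove the main theorem.

**Definition 1.** An episode $D$ is *constructible from serial episodes* if $D\sqsubseteq W$ for every parallel-free episode $W$ with $se(D)\subseteq se(W)$.

**Definition 2.** Let $S_1,\dots,S_n$ $(n\ge1)$ be serial episodes, no two of which share an event type, and let $s$ and $t$ be event types. The *elliptic episode* $s\mapsto[S_1,\dots,S_n]\mapsto t$ is the disjoint union of the *branches* $S_i$, together with a new least vertex labeled $s$ (the *source*) and a new greatest vertex labeled $t$ (the *sink*).

A label may be repeated within a branch. The labels $s$ and $t$ may be equal, and they may appear in the branches.

**Theorem 1 (Katoh and Hirata [1]).** *Every elliptic episode is constructible from serial episodes.*

*Proof.* Let $D=s\mapsto[S_1,\dots,S_n]\mapsto t$, and let $W$ be parallel-free with $se(D)\subseteq se(W)$. Since $s,t\in se(W)$, there is a first vertex $p$ labeled $s$ and a last vertex $q$ labeled $t$ in $W$. Each word $sS_it$ occurs in $W$, say as $x_i<C_i<y_i$, where the chain $C_i$ is an occurrence of $S_i$. Then
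$$p\le x_i<C_i<y_i\le q .$$
So every $C_i$ lies strictly between $p$ and $q$, and the $C_i$ are pairwise disjoint because no two of them share a label. Hence sending the source to $p$, each $S_i$ to $C_i$, and the sink to $q$ embeds $D$ into $W$. □

**Example 1.** Let $D=a\mapsto[b,c]\mapsto d$ and $W=abdacd$. The word $abd$ occurs at positions $1,2,3$, and $acd$ occurs at positions $4,5,6$. These occurrences have neither end in common. The proof takes $p=1$ and $q=6$, and embeds $D$ at positions $1,2,5,6$.

The proof uses only the $n$ words $sS_it$. A window of an event sequence, ordered by time, is parallel-free, because an event type appears at most once at each time. Hence *an elliptic episode occurs in a window if and only if each $sS_it$ occurs there*. This is the fact that allows the algorithm FreqEllip of [1] to count windows by a conjunction of bit vectors.

## 4 Constructibility of Parallel-Free Episodes

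In this section, we drop the restriction on the shape of the episode. Theorem 1 does not depend on what follows.

The formal definition in [1] asks that $S_1\cup\cdots\cup S_n$ be parallel-free. For vertex-disjoint branches, this is Definition 2. If it is read as also allowing branches to share vertices, then the resulting episode is still parallel-free, and the next theorem covers it.

**Theorem 2 (Katoh and Hirata [2]).** *An episode is constructible from serial episodes if and only if it is parallel-free.*

*Proof.* Let $D$ and $W$ be parallel-free with $se(D)\subseteq se(W)$. For $w\in se(W)$, the occurrences of $w$ in $W$ all end at vertices with the same label. Let $e(w)$ be the first of these vertices. If $a$ is an event type and $wa\in se(W)$, then
$$e(w)<e(wa), \tag{1}$$
because an occurrence of $wa$ ending at $e(wa)$ begins with an occurrence of $w$ that ends strictly earlier. For a vertex $v$ of $D$, put
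$$\varphi(v)=\max\{\,e(w)\mid w\text{ has an occurrence in }D\text{ ending at }v\,\}.$$
This set contains $e(l(v))$ and all of its members are labeled $l(v)$, so the maximum exists and $\varphi$ preserves labels. Let $u<v$, and let $w$ attain the maximum for $u$. Then $w\,l(v)$ has an occurrence in $D$ ending at $v$, so (1) gives
$$\varphi(u)=e(w)<e(w\,l(v))\le\varphi(v).$$
Finally, two distinct vertices of $D$ either have different labels or are comparable, so their images differ. Hence $D\sqsubseteq W$.

For the converse, suppose that $D$ is not parallel-free. Then for some event type $a$, the $m\ge2$ vertices labeled $a$ do not form a chain. List the other vertices of $D$ in an order extending $<$, and let $X$ be the possibly empty word formed by their labels. Every word in $se(D)$ has the form $X_0aX_1\cdots aX_j$, where $j\le m-1$ and each $X_i$ is a subsequence of $X$. It therefore occurs in the serial episode $W=X(aX)^{m-1}$. This $W$ is parallel-free and has only $m-1$ vertices labeled $a$, so $D\not\sqsubseteq W$. □

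**Example 2.** Let $D$ have three vertices, labeled $a$, $b$ and $c$, where the first two are incomparable and precede the third. In $W=acbc$ we have $e(a)=1$, $e(b)=3$, $e(c)=e(ac)=2$ and $e(bc)=4$. So $\varphi$ sends the three vertices to positions $1$, $3$ and $4$.

## 5 Conclusion

We have proved that every elliptic episode is constructible from serial episodes by choosing the first possible source and the last possible sink. This choice replaces both the induction and the case analysis of [1]. We have also written down an explicit embedding of a parallel-free episode $D$ into any parallel-free $W$ with $se(D)\subseteq se(W)$, and obtained from it a short proof of the characterization in [2].

## References

1. T. Katoh, K. Hirata: *Mining frequent elliptic episodes from event sequences*, Proc. 5th LLLL, 2007.
2. T. Katoh, K. Hirata: *A simple characterization on serially constructible episodes*, Proc. 12th PAKDD, LNAI **5012**, 600–607, 2008.
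3. T. Katoh, K. Hirata, M. Harao: *Mining frequent diamond episodes from event sequences*, Proc. 4th MDAI, LNAI **4617**, 477–488, 2007.
4. H. Mannila, H. Toivonen, A. I. Verkamo: *Discovery of frequent episodes in event sequences*, Data Mining and Knowledge Discovery **1**, 259–289, 1997.
5. L. Mirsky: *A dual of Dilworth's decomposition theorem*, American Mathematical Monthly **78**, 876–877, 1971.
6. N. Tatti, B. Cule: *Mining closed strict episodes*, Data Mining and Knowledge Discovery **25**, 34–66, 2012. Also arXiv:1904.09231.
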